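\documentclass{amsart}
\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\providecommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\law}{\mathcal{L}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\Tt}{\widetilde{T}}

\begin{document}
\title[Symmetry and conditional independence knockoffs]{How much symmetry forces a conditional independence knockoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A knockoff copy $\Xt$ of a $p$-variate random vector $X$ is a conditional independence knockoff (CIK) if, given some random element, the $2p$ coordinates are independent and $\Xt_i\sim X_i$. Dreassi, Leisen, Pratelli and Rigo proved that this happens exactly when $(X,\Xt)$ extends to an infinite sequence of vectors which is invariant under all coordinatewise swaps. We determine how far this condition can be relaxed. Suppose $(X,\Xt)$ extends to $k$ exchangeable vectors, the first $r$ of which are swap invariant. If $k=\infty$, then $r=4$ already forces a CIK. With $r=3$, the total variation distance from all CIK laws can be exponentially close to 1 as $p$ grows, even for 2-valued covariates. For finite $k$ and covariates with unrestricted range, we express the worst distance exactly through an urn problem. For fixed $p$ and $r$, it vanishes as $k\to\infty$ if and only if $r\ge 2p$. Thus, for $4\le r<2p$, a representation which is exact for infinite sequences has no uniform finite version in total variation. Finally, for arbitrarily large $p$, we construct an $X$ with an uncorrelated knockoff, conditionally i.i.d.\ with $X$, although every CIK of $X$ has mean correlation at least $1/2-o(1)$. The constant $1/2$ is optimal.
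\end{abstract}

\maketitle

\section{Introduction}

\noindent The knockoff procedure \cite{BC15,CFJL18} selects the covariates relevant to a response while controlling the false discovery rate. It compares the covariates $X=(X_1,\ldots,X_p)$ with artificial controls $\Xt=(\Xt_1,\ldots,\Xt_p)$, generated without using the response. The vector $\Xt$ is a {\em knockoff} of $X$ if the law $\law(X,\Xt)$ does not change when $X_i$ and $\Xt_i$ are interchanged, for any $i$. A useful knockoff should also be far from the trivial choice $\Xt=X$.

\subsection{Conditional independence and extendability}

Let $\mathcal{C}_p$ be the set of laws on $\mathbb{R}^{2p}$ of the form
\begin{equation}\label{cik}
\int_\Theta \mu_\theta\otimes\mu_\theta\;\gamma(d\theta),
\end{equation}
where $\gamma$ is a probability measure and each $\mu_\theta$ is a {\em product} probability measure on $\mathbb{R}^p$. If $\law(X,\Xt)\in\mathcal{C}_p$, then $\Xt$ is a knockoff \cite[Th.~12]{JSPI}. Dreassi, Leisen, Pratelli and Rigo \cite{DLPR} call it a {\em conditional independence knockoff} (CIK). They prove that a knockoff is a CIK if and only if $X$ and $\Xt$ are the first two terms of an infinite sequence whose law is invariant under interchanging the $i$-th coordinates of any two terms \cite[Th.~7]{DLPR}.

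\medskip

\noindent This condition asks for infinitely many copies, and for swap invariance of all of them jointly. To see how much of it is needed, we separate the two requests. Write $[n]=\{1,\ldots,n\}$. A measure on the arrays $(x_i^a:i\in[p],\,a\in[r])$ is {\em swap invariant} if it is preserved by $(x_i^a)\mapsto(x_i^{\sigma_i(a)})$ for all permutations $\sigma_1,\ldots,\sigma_p$ of $[r]$. Let $2\le r\le k\le\infty$, with $r$ finite. A {\em $(k,r)$-array} is a sequence $V=(V^1,V^2,\ldots)$ of $k$ random vectors in $\mathbb{R}^p$ such that
\begin{itemize}
\item the sequence of vectors $V^1,V^2,\ldots$ is exchangeable;
\item $\law(V^1,\ldots,V^r)$ is swap invariant.
\end{itemize}
We denote by $\mathcal{E}_p(k,r)$ the set of laws $\law(V^1,V^2)$ arising in this way.

\medskip

\noindent Several of these classes are familiar. The class $\mathcal{E}_p(2,2)$ consists of all knockoff laws, and a $(k,k)$-array is a vector together with $k-1$ multiple knockoffs in the sense of \cite{GZ}. By de Finetti's theorem, $\mathcal{E}_p(\infty,2)$ consists of the knockoff laws under which the vectors $X$ and $\Xt$ are conditionally i.i.d.\ given some $Z$. Such a knockoff is sampled by drawing $Z$ given $X$, and then drawing afresh from $\law(X\mid Z)$, which need not be a product. An $(\infty,r)$-array describes a sampler of this type for which $r-1$ draws are valid multiple knockoffs.

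\medskip

\noindent In \cite[Sect.~1.2]{DLPR}, infinite extendability is motivated by informally identifying it with conditional independence of $X$ and $\Xt$. If the latter refers to the two vectors, the notions differ.

\begin{ex}\textbf{(A conditionally i.i.d.\ knockoff which is not a CIK).}
Let $X$ be uniform on $\{0,1\}^p$, $p\ge 2$, and let $\overline{X}=(1-X_1,\ldots,1-X_p)$. Set $\Xt=X$ or $\Xt=\overline{X}$ according to a fair coin. Then $\Xt$ is a knockoff, and $X,\Xt$ are i.i.d.\ given the set $\{X,\overline{X}\}$. The event that $\{X_i,\Xt_i\}=\{0,1\}$ for all $i$ has probability $1/2$. Under \eqref{cik}, its probability is at most $2^{-p}$.
\end{ex}

\subsection{Content of this paper}

With $d_{TV}(\lambda,\kappa)=\sup_A\abs{\lambda(A)-\kappa(A)}$, define
$$\delta_p(k,r)=\sup_{\lambda\in\mathcal{E}_p(k,r)}\ \inf_{\kappa\in\mathcal{C}_p}\ d_{TV}(\lambda,\kappa).$$
The marginals of $\kappa$ are free. Hence, our lower bounds on $\delta_p$ still apply if $\law(X)$ is first replaced by an approximation, as proposed in \cite{DLPR}. We obtain three results.

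\medskip

\noindent The first (R1) concerns $k=\infty$, where four swap invariant copies are enough and three are not. For $p\ge 2$,
$$\mathcal{E}_p(\infty,4)=\mathcal{C}_p,\qquad \delta_p(\infty,3)\ge 1-(p-1)(2/3)^{p-2},\qquad\delta_p(\infty,2)=1-2^{-p},$$
and $\delta_p(\infty,3)>0$. The number $1-2^{-p}$ also equals $\delta_p(2,2)$. So, in the worst case, conditionally i.i.d.\ knockoffs are as far from the CIKs as arbitrary knockoffs are.

\medskip

\noindent The second (R2) is the main result, an exact formula for $\delta_p(k,r)$ when $k$ is finite. It gives
$$\delta_p(k,r)=1-(1-1/k)^p\ \text{ if }r\ge 2p,\qquad\delta_p(k,r)\ge\frac{2p-r}{6p}\ \text{ if }r<2p.$$
The threshold therefore moves from $4$ to $2p$ as soon as $k$ is finite, however large. For instance, $\delta_3(k,4)\ge 1/9$ for every finite $k$, while $\delta_3(\infty,4)=0$. This contrasts with ordinary exchangeability, where the error in de Finetti's theorem for two terms is at most $1/k$ on every state space \cite{DF}.

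\medskip

\noindent The third (R3) shows that the gap between $\mathcal{E}_p(\infty,2)$ and $\mathcal{C}_p$ affects mean absolute correlation, one of the criteria used in \cite{DLPR}. Along $p=2^m-1$, there are laws $\law(X)$ for which a conditionally i.i.d.\ knockoff has correlation 0, whereas every CIK of $X$ has mean correlation at least $1/2-o(1)$.

\medskip

\noindent These are worst-case statements, and the examples behind R2 and R3 take a very large number of values. We make no claim about the power of the knockoff procedure in any particular model.

\medskip

\noindent We now turn to earlier work. Finite forms of de Finetti's theorem rest on comparing sampling with and without replacement \cite{DF,FREEDMAN}; see \cite{GJK} for a recent survey. The case $r=k$ of R2 is this comparison for several urns, as in \cite{VA}, and we do not regard it as new. Finite partially exchangeable laws are also studied in \cite{DICECCO,LEONETTI}. In all these works, the whole extension has the full symmetry. We know of no previous result for $r<k$.

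\medskip

\noindent The positive half of R1 is elementary. It uses the second moment device familiar from quasi-random graphs \cite{CGW}. Most of the work goes into the lower bounds. The extremal arrays of R2 are a randomized form of constructions for extending partial automorphisms, a subject begun by Hrushovski \cite{HRU}. We borrow the parity labels of Hubi\v{c}ka, Kone\v{c}n\'y and Ne\v{s}et\v{r}il \cite{HKN} and the pigeonhole labels of Hodkinson and Otto \cite{HO}, and combine them with the weight shifting argument of \cite{FR,MS}. R3 uses an inconsistent parity system of the kind introduced by Tseitin \cite{TSEITIN}.

\section{Theoretical results}

\subsection{Four copies in an infinite sequence}

\begin{thm}\label{four}
If $V$ is an $(\infty,4)$-array, its directing measure is almost surely a product measure. Consequently, $\mathcal{E}_p(\infty,r)=\mathcal{C}_p$ for all $r\ge 4$.
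\end{thm}

\begin{proof}
By de Finetti's theorem \cite{ALDOUS}, the $V^a$ are i.i.d.\ with law $M$, given a random probability measure $M$ on $\mathbb{R}^p$. Fix $i$ and Borel sets $A\subset\mathbb{R}$ and $B\subset\mathbb{R}^{p-1}$. Write $x_{-i}$ for the vector $x$ without its $i$-th coordinate, and define
$$\xi_{ab}=\bigl\{1_A(V_i^a)-1_A(V_i^b)\bigr\}\,1_B(V^a_{-i}).$$
Given $M$, the variables $\xi_{12}$ and $\xi_{34}$ are independent with common mean
$$D=M(x_i\in A,\,x_{-i}\in B)-M(x_i\in A)\,M(x_{-i}\in B).$$
Interchanging $V_i^1$ and $V_i^2$ changes the sign of $\xi_{12}$ and leaves $\xi_{34}$ fixed. Hence $E(D^2)=E(\xi_{12}\,\xi_{34})=0$. Let $A$ and $B$ range over countable generating $\pi$-systems. Almost surely, each coordinate is independent of the others under $M$, so $M$ is a product. Conversely, a law \eqref{cik} is extended by drawing $\theta$ from $\gamma$ and then an i.i.d.\ sequence from $\mu_\theta$.
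\end{proof}

\subsection{Finitely many copies}

Let $k<\infty$ and let $\nu_1,\ldots,\nu_p$ be probability measures on $[k]$. Take independent $a_1,b_1,\ldots,a_p,b_p$ with $a_i\sim b_i\sim\nu_i$. Denote by $N$ the number of distinct values among these $2p$ draws, and set
$$G=\bigl\{N\le r\text{ and }a_i\ne b_i\text{ for all }i\bigr\},\qquad\Lambda_p(k,r)=\max_{\nu_1,\ldots,\nu_p}P(G).$$
These draws give a simple way of producing a CIK from an array.

\begin{lem}\label{resample}
Let $V$ be a $(k,r)$-array, $k<\infty$, independent of the draws. Let $T_i=V_i^{a_i}$ and $\Tt_i=V_i^{b_i}$. Then $\law(T,\Tt)\in\mathcal{C}_p$ and
$$d_{TV}\bigl(\law(V^1,V^2),\,\law(T,\Tt)\bigr)\le 1-P(G).$$
If $r\ge\min(p,k)$, then also $T\sim V^1$.
\end{lem}

\begin{proof}
Given $V$, the $2p$ coordinates of $(T,\Tt)$ are independent and $T_i\sim\Tt_i$. Now fix an outcome of the draws in $G$. By exchangeability, we may suppose that all draws lie in $[r]$. Choosing $\sigma_i$ with $\sigma_i(1)=a_i$ and $\sigma_i(2)=b_i$ shows that $(T,\Tt)$ has conditional law $\law(V^1,V^2)$. This gives the bound. If $r\ge\min(p,k)$, then $a_1,\ldots,a_p$ always take at most $r$ values, and the same argument gives $T\sim V^1$.
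\end{proof}

\noindent In the worst case, no method improves on this resampling.

\begin{thm}\label{finite}
For all $p\ge 1$ and $2\le r\le k<\infty$,
$$\delta_p(k,r)=1-\Lambda_p(k,r).$$
The supremum defining $\delta_p(k,r)$ is attained by a law with finite support, and also by a law with a compactly supported $C^\infty$ density.
\end{thm}

\begin{cor}\label{values}
Let $2\le r\le k<\infty$.
\begin{itemize}
\item[(a)] If $r\ge\min(k,2p)$, then $\delta_p(k,r)=1-(1-1/k)^p$.
\item[(b)] If $r<2p$, then $\delta_p(k,r)\ge(2p-r)/(6p)$.
\item[(c)] If $p\to\infty$, $r/p\to\alpha\in(0,2)$ and $k/p\to\infty$, then $\delta_p(k,r)\to 1-e^{-x}$, where $x$ is the positive solution of $1-e^{-2x}=\alpha x$.
\item[(d)] If $p\ge 2$, then $\delta_p(k,2)=1-2^{-p}$ and, for $k\ge 3$,
$$1-(p-1)(2/3)^{p-2}\le\delta_p(k,3)\le 1-(2/3)^p.$$
\end{itemize}
\end{cor}

\noindent Theorem \ref{finite} and Corollary \ref{values} are proved in the Supplement. We add two remarks.

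\medskip

\noindent First, the range of the covariates must grow with $k$ in part (b) when $r\ge 4$. Suppose the laws $\lambda_k\in\mathcal{E}_p(k,4)$ are supported by one finite set. By a diagonal argument, every subsequence of the corresponding arrays has a further subsequence converging in law to an $(\infty,4)$-array. By Theorem \ref{four}, the distance of $\lambda_k$ from $\mathcal{C}_p$ tends to 0.

\medskip

\noindent Second, every absolutely continuous $\law(X)$ is a total variation limit of mixtures of absolutely continuous product laws \cite[Th.~4]{DLPR}. By Theorem \ref{finite}, the joint law $\law(X,\Xt)$ need not be a limit of CIK laws, even if its density is smooth. In particular, the Gaussian smoothing of $\law(X,\Xt)$ considered at the end of \cite[Sect.~2.1]{DLPR} is not in $\mathcal{C}_p$ in general.

\subsection{Two or three copies in an infinite sequence}

For $r\le 3$, an infinite extension is worth no more than a long finite one.

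\begin{thm}\label{three}
If $r\in\{2,3\}$, then
$$\delta_p(\infty,r)=\lim_{k\to\infty}\delta_p(k,r)=1-\sup_k\Lambda_p(k,r).$$
Hence, for these $r$, parts (b) and (d) of Corollary \ref{values} also hold with $k=\infty$. In particular, for no $p\ge 2$ can 4 be replaced by 3 in Theorem \ref{four}.
\end{thm}

\noindent The proof is in the Supplement. Theorems \ref{four}, \ref{finite} and \ref{three} together determine $\delta_p(k,r)$ for all $p$, $k$ and $r$.

\section{2-valued covariates}

\noindent The failure at $r=3$ does not depend on covariates with many values.

\begin{thm}\label{binary}
There is a constant $c>0$ such that, for each $p\ge 3$, some $(\infty,3)$-array with entries in $\{-1,1\}$ satisfies $\law(V^1,V^2)\notin\mathcal{C}_p$ and
$$\inf_{\kappa\in\mathcal{C}_p}d_{TV}\bigl(\law(V^1,V^2),\,\kappa\bigr)\ge 1-2e^{-cp}.$$
\end{thm}

\begin{proof}
Suppose first $p=3$. We use the polynomial of Choi and Lam \cite{CL},
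$$q(z)=1+z_1^2z_2^2+z_1^2z_3^2+z_2^2z_3^2-4z_1z_2z_3,$$
which is nonnegative on $\mathbb{R}^3$ by the arithmetic-geometric mean inequality. Define a linear functional $\Phi$ on polynomials by
$$\Phi(1)=\Phi(z_1z_2z_3)=1,\quad\Phi(z_i^2)=3,\quad\Phi(z_i^2z_j^2)=\tfrac12\ \ (i\ne j),\quad\Phi(z_1^2z_2^2z_3^2)=2,$$
and $\Phi=0$ on all other monomials. Then $\Phi(q)=-3/2$. For $S\subset[3]$, write $z^S=\prod_{i\in S}z_i$. The entry $\Phi(z^Sz^T)$ vanishes unless $T=S$ or $T=S^c$. Hence the matrix of these entries is block diagonal, with one block $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ and three blocks $\left(\begin{smallmatrix}3&1\\1&1/2\end{smallmatrix}\right)$. It is positive definite.

\medskip

\noindent We claim that some random vector $(\xi_S:S\subset[3])$, with finitely many values and $\xi_\emptyset=1$, satisfies
\begin{equation}\label{moments}
E(\xi_S\,\xi_T\,\xi_U)=\Phi(z^Sz^Tz^U)\qquad\text{for all }S,T,U\subset[3].
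\end{equation}
For a polynomial $F$ of degree at most 3 in the seven variables $\xi_S$, $S\ne\emptyset$, define $\Phi'(F)$ by substituting $z^S$ for $\xi_S$ and applying $\Phi$. Since $\Phi'(1)=1$, the claim says that $\Phi'$ lies in the convex cone generated by the point evaluations. If it did not, separation would give a nonzero $F\ge 0$ with $\Phi'(F)\le 0$. A nonnegative polynomial of degree at most 3 has degree at most 2, and so it is a sum of squares of affine functions. Positive definiteness then gives $\Phi'(F)>0$, a contradiction.

\medskip

\noindent For a small fixed $\epsilon>0$, the formula $M\{x\}=\frac18\sum_S\epsilon^{\abs{S}}\xi_S\,x^S$ defines a random probability measure on $\{-1,1\}^3$. Given $M$, let $V^1,V^2,\ldots$ be i.i.d.\ with law $M$. By \eqref{moments},
$$E\bigl\{(V^1)^S(V^2)^T(V^3)^U\bigr\}=\epsilon^{\abs{S}+\abs{T}+\abs{U}}\,\Phi(z^Sz^Tz^U).$$
The right side depends only on how many of $S,T,U$ contain each $i$. These moments determine $\law(V^1,V^2,V^3)$, so $V$ is an $(\infty,3)$-array. Consider
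$$w(x,y)=1+\epsilon^{-4}\sum_{i<j}x_iy_ix_jy_j-4\,\epsilon^{-3}x_1x_2x_3.$$
Its mean under $\law(V^1,V^2)$ is $\Phi(q)=-3/2$. If $\mu$ is a product law on $\{-1,1\}^3$ with mean $\theta$, its mean under $\mu\otimes\mu$ is $q(\theta/\epsilon)\ge 0$. Thus $\law(V^1,V^2)\notin\mathcal{C}_3$.

\medskip

\noindent For general $p$, stack $\lfloor p/3\rfloor$ independent copies of this array and fill the remaining coordinates with independent fair signs. Replacing each coordinate by its sign, with $\operatorname{sign}0=1$, preserves $\mathcal{C}_p$ and does not increase $d_{TV}$. So it suffices to consider laws $\kappa$ on $\{-1,1\}^{2p}$. Let $A$ be the event that the average of $w$ over the $\lfloor p/3\rfloor$ triples is at most $-3/4$. For a suitable $c>0$, Hoeffding's inequality shows that $A$ has probability at least $1-e^{-cp}$ under $\law(V^1,V^2)$, and at most $e^{-cp}$ under $\mu\otimes\mu$ for every product law $\mu$.
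\end{proof}

\section{Mean absolute correlation}

\noindent If the coordinates of $X$ are conditionally independent and conditionally centered, the CIK is uncorrelated with $X$ coordinate by coordinate \cite[Ex.~1]{DLPR}. One may ask whether anything is gained by allowing $\law(X\mid Z)$ not to be a product. For Gaussian $X$, nothing is gained in terms of correlation. Indeed, a conditionally i.i.d.\ knockoff has a positive semidefinite cross-covariance matrix, and the CIK of \cite[Ex.~14]{JSPI} reproduces that matrix. For other laws, the gain can be asymptotically as large as possible.

\begin{thm}\label{mac}
Let $p=2^m-1$ with $m\ge 5$. There are a vector $X$ with finitely many values and a knockoff $\Xt$, conditionally i.i.d.\ given some $Z$, such that $\operatorname{corr}(X_i,\Xt_i)=0$ for all $i$, while
$$\frac1p\sum_{i=1}^p\operatorname{corr}(X_i,X_i')\ge\frac12-\frac{2m}{p}\qquad\text{for every CIK }X'\text{ of }X.$$
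Conversely, for any $p$, if $0<\operatorname{var}(X_i)<\infty$ and some knockoff has $\operatorname{corr}(X_i,\Xt_i)=0$ for all $i$, then some CIK of $X$ has all these correlations equal to $1/2$.
\end{thm}

\begin{proof}
For the converse, apply Lemma \ref{resample} with $k=r=2$ and uniform $\nu_i$. Then $T\sim X$ and $\operatorname{cov}(T_i,\Tt_i)=\operatorname{var}(X_i)/2$.

\medskip

\noindent{\em Construction.} Identify $[p]$ with the nonzero vectors of $\mathbb{F}_2^m$. Take independent fair signs $\eta_i$ and define words $s^a\in\{-1,1\}^p$ by
$$s_i^a=\eta_i\,(-1)^{\langle i,a\rangle},\qquad a\in\mathbb{F}_2^m.$$
Two distinct words differ in exactly $d=2^{m-1}$ coordinates. Let $Q$ be the union, over $a\ne b$, of the subcubes $B^{ab}=\prod_i\{s_i^a,s_i^b\}$. Put $n=d+2m$, so that $n\le p$ and $\abs{Q}<2^n$. For $J\subset[p]$ with $\abs{J}=n$, the projection $Q_J$ of $Q$ is then a proper subset of $\{-1,1\}^J$.

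\medskip

\noindent Given $\eta$, and independently for each such $J$, choose functions $f_{J,i}:\{-1,1\}^J\to\mathbb{F}_2$, $i\in J$, uniformly among the solutions of
\begin{align}
\sum_{t:\,t_i=s}f_{J,i}(t)&=0&&\text{for all }i\in J\text{ and }s=\pm1,\label{half}\\
\sum_{i\in J}f_{J,i}(t)&=1\{t=(1,\ldots,1)\}&&\text{for all }t\in Q_J.\label{point}
\end{align}
We check below that solutions exist. Let $\ell_i(s)$ be the list of the restrictions of the $f_{J,i}$, $J\ni i$, to the half-cubes $\{t_i=s\}$. Let $\phi$ be an injection of the possible lists into $(0,1)$, and fix $\epsilon\in(0,1)$. Given $Z=(\eta,f)$, draw a uniform $a\in\mathbb{F}_2^m$ and independent fair signs $\zeta_i$, and set
$$X_i=s_i^a+\epsilon\,\zeta_i\,\phi\bigl(\ell_i(s_i^a)\bigr).$$
Both $s_i^a$ and $\ell_i(s_i^a)$ can be read from $X_i$. Define $\Xt$ in the same way, from the same $Z$ and new independent $b$ and $\widetilde{\zeta}_i$. Since $E(X_i\mid Z)=0$, we have $\operatorname{cov}(X_i,\Xt_i)=0$.

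\medskip

\noindent{\em The knockoff property.} Fix $\eta$, $J$ and $a\ne b$, and let $B$ be the projection of $B^{ab}$ on $J$. Call the half-cube $\{t_i=s\}$, and the values of $f_{J,i}$ on it, {\em visible} if $s\in\{s_i^a,s_i^b\}$, and {\em hidden} otherwise. The {\em visible system} consists of \eqref{half} for visible half-cubes and \eqref{point} for $t\in B$. It involves only visible values and depends only on $B$. It is solvable: first satisfy \eqref{point} on $B$, and then correct the parity of each visible half-cube at a point outside $B$.

\medskip

\noindent Every solution of the visible system extends to a solution of \eqref{half}--\eqref{point}. To see this, note that the hidden half-cubes intersect pairwise and their union is the complement of $B$. Choose $t^*\notin Q_J$ and a hidden half-cube $H_0$ containing $t^*$. Assign the hidden values so that \eqref{point} holds at every $t\notin B$. For each hidden $H\ne H_0$ with the wrong parity, flip the two values belonging to $H$ and $H_0$ at one point of $H\cap H_0$. This preserves \eqref{point}. Finally, correct the parity of $H_0$ at $t^*$, where \eqref{point} is not required.

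\medskip

\noindent A surjective affine map between finite affine spaces preserves uniform laws. So, given $\eta$, $a$ and $b$, the law of the visible values depends only on $B^{ab}$. If $s_i^a\ne s_i^b$, changing the sign of $\eta_i$ interchanges $s_i^a$ and $s_i^b$, while preserving $B^{ab}$ and the law of $\eta$. If $s_i^a=s_i^b$, which includes the case $a=b$, the two signs and the two lists coincide. As $\zeta_i$ and $\widetilde{\zeta}_i$ are i.i.d., in both cases $\law(X,\Xt)$ is invariant under the $i$-th swap.

\medskip

\noindent{\em The bound for CIKs.} Let $\law(X,X')$ have the form \eqref{cik}. For $\gamma$-almost all $\theta$, the support of $\mu_\theta$ is a product set contained in the support of $\law(X)$. Suppose $n$ of its factors, indexed by $J$, contain values of both signs. Select one value of each sign in each of them. The lists carried by these values define functions $f_{J,i}$ satisfying \eqref{half}. Every combination of the selected values occurs in the support of $\law(X)$, so \eqref{point} holds for {\em all} $t\in\{-1,1\}^J$. Summing over $t$ gives $0=1$.

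\medskip

\noindent Hence at least $p-n+1=d-2m$ coordinates have constant sign under $\mu_\theta$, and their means have modulus at least $1-\epsilon$. Since $E(X_i)=0$, the covariance of $X_i$ and $X_i'$ is the $\gamma$-average of the squared mean of the $i$-th coordinate. Also, $\operatorname{var}(X_i)\le 1+\epsilon^2$. Therefore
$$\frac1p\sum_{i=1}^p\operatorname{corr}(X_i,X_i')\ge\frac{(1-\epsilon)^2}{1+\epsilon^2}\cdot\frac{d-2m}{p}.$$
As $d>p/2$, it remains to take $\epsilon$ small.
\end{proof}

\section*{Supplement}

\noindent It remains to prove Theorem \ref{finite}, Corollary \ref{values} and Theorem \ref{three}.

\begin{proof}[Proof of Theorem \ref{finite}]
Lemma \ref{resample} gives $\delta_p(k,r)\le 1-\Lambda_p(k,r)$. For the reverse inequality, we construct a $(k,r)$-array $V$ with finitely many integer values such that the support $R$ of $\law(V^1,V^2)$ satisfies
\begin{equation}\label{goal}
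\kappa(R)\le\Lambda_p(k,r)\qquad\text{for all }\kappa\in\mathcal{C}_p.
\end{equation}
A smooth example is then obtained by adding to the entries i.i.d.\ variables with a $C^\infty$ density supported in $(0,1)$. Taking integer parts recovers $V$, preserves $\mathcal{C}_p$ and does not increase $d_{TV}$.

\medskip

\noindent Call the elements of $W=[p]\times[k]$ {\em sites}. A {\em frame} is a set $t=\bigcup_i\{i\}\times e_i$, where each $e_i\subset[k]$ has two elements. It is {\em good} if $\abs{\bigcup_ie_i}\le r$. Denoting by $\mathcal{H}$ the set of good frames, we have
\begin{equation}\label{lagr}
P(G)=2^p\sum_{t\in\mathcal{H}}\ \prod_{(i,a)\in t}\nu_i(a).
\end{equation}
Each site receives two labels. The first records which frames are good. The second ensures that labels which can occur together in pairs have first components which can all occur together.

\medskip

\noindent{\em Step 1: parity labels.} Let $g_1,\ldots,g_p$ be independent uniform permutations of $[k]$, and write $g(i,a)=(i,g_i(a))$. Given $g$, and independently for each frame $t$, choose bits $(s_{t,w}:w\in t)$ uniformly subject to
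\begin{equation}\label{parity}
\sum_{w\in t}s_{t,w}\equiv 1\{g^{-1}t\in\mathcal{H}\}\pmod 2.
\end{equation}
For $w\in W$, let $\ell(w)=\bigl(w,\,(s_{t,w}:t\ni w)\bigr)$.

\medskip

\noindent{\em Step 2: pigeonhole labels.} A {\em configuration} is a value of the set $\ell(W)$ which has positive probability. A subset $u$ of the union of all configurations is {\em bad} if no single configuration contains it. In that case, $\abs{u\cap\ell(W)}\le\abs{u}-1$. Given $(g,\ell)$, and independently for each bad $u$, choose a uniform injection
$$\chi_u:\,u\cap\ell(W)\longrightarrow\{1,\ldots,\abs{u}-1\}.$$
Define
$$\ell^*(w)=\Bigl(\ell(w),\,\bigl(\chi_u(\ell(w)):u\text{ bad},\ \ell(w)\in u\bigr)\Bigr)\qquad\text{and}\qquad V_i^a=\ell^*\bigl(i,g_i(a)\bigr).$$
There are finitely many possible labels, and we identify them with distinct integers.

\medskip

\noindent{\em Step 3: $V$ is a $(k,r)$-array.} The law of $\ell^*$ given $g$ depends only on the family $g\mathcal{H}$. Replacing every $g_i$ by $g_i\circ\pi$, for one permutation $\pi$ of $[k]$, preserves this family and the law of $g$. Hence $V^1,\ldots,V^k$ are exchangeable.

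\medskip

\noindent Next, let $D=g([p]\times[r])$ and condition on $g$. If a frame $t$ is contained in $D$, then $g^{-1}t$ is good, and the bits of $t$ are uniform subject to having an odd sum. For any other frame, the bits $(s_{t,w}:w\in t\cap D)$ are independent and fair. So the law of $\ell|_D$ depends only on the set $D$. The restriction of a uniform injection is a uniform injection, so the same is true of $\ell^*|_D$. Let $\sigma_1,\ldots,\sigma_p$ be permutations of $[r]$, extended to $[k]$ by the identity. Replacing $g_i$ by $g_i\circ\sigma_i$ preserves $D$ and the law of $g$, and hence the law of $(g,\ell^*|_D)$. Thus $\law(V^1,\ldots,V^r)$ is swap invariant.

\medskip

\noindent{\em Step 4: shifting weights.} Let $E_i$ be the support of $\law(V_i^1)$. The sets $E_i$ are disjoint. Let $\mathcal{R}$ be the family of the sets $\{x_1,y_1,\ldots,x_p,y_p\}$ with $(x,y)\in R$. Each member of $\mathcal{R}$ has two points in each $E_i$ and, by swap invariance, comes from exactly $2^p$ points of $R$. For weights $\omega\ge 0$ on $\bigcup_iE_i$, put
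$$F(\omega)=2^p\sum_{e\in\mathcal{R}}\ \prod_{x\in e}\omega(x).$$
If $\mu=\mu_1\otimes\cdots\otimes\mu_p$, then $(\mu\otimes\mu)(R)=F(\omega)$, where $\omega(x)=\mu_i\{x\}$ for $x\in E_i$. This $\omega$ has total mass at most $p$. To prove \eqref{goal}, it is therefore enough to show that the maximum of $F$ over weights of total mass $p$ is at most $\Lambda_p(k,r)$.

\medskip

\noindent Take a maximizer $\omega$ whose support $S$ is as small as possible. Then $F(\omega)>0$. Rescaling each $E_i$ to mass 1 divides $F$ by $\prod_i\omega(E_i)^2$, and this product is less than 1 unless all masses equal 1. Hence $\omega(E_i)=1$ for all $i$. Suppose two points of $S$ lie in no common member of $\mathcal{R}$. When weight is moved from one to the other, $F$ varies affinely, and so it is constant by maximality. We could then remove one of the points from $S$. Thus any two points of $S$ lie in a common member of $\mathcal{R}$. In particular, they occur together in some realization of $\ell^*(W)$.

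\medskip

\noindent{\em Step 5: conclusion.} It follows that the points of $S$ carry distinct sites. Let $u$ be the set of their parity labels, so that $\abs{u}=\abs{S}$. If $u$ were bad, each point of $S$ would carry a value of $\chi_u$. By Step 4, these $\abs{u}$ values would be pairwise distinct, although they lie in a set of size $\abs{u}-1$. So $u$ is not bad, and $u\subset\ell_0(W)$ for some value $(g_0,\ell_0)$ of $(g,\ell)$ with positive probability.

\medskip

\noindent Map each $x\in S$ to $\iota(x)=g_0^{-1}(\text{site of }x)$. This map is injective and sends $S\cap E_i$ into $\{i\}\times[k]$. Let $e\in\mathcal{R}$ with $e\subset S$. The sites of $e$ form a frame $t$. Since $[p]\times[2]$ is good, the bits $s_{t,w}$ carried by the points of $e$ have an odd sum. They are also the bits of $\ell_0$, so \eqref{parity} gives $\iota(e)=g_0^{-1}t\in\mathcal{H}$. Let $\nu_i$ be the probability measure on $[k]$ obtained by transporting $\omega$ from $S\cap E_i$ through $\iota$. By \eqref{lagr}, $F(\omega)\le P(G)\le\Lambda_p(k,r)$.
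\end{proof}

\begin{proof}[Proof of Corollary \ref{values}]
Let $q=P(G)$, $c_i=\sum_a\nu_i(a)^2$ and $C=\sum_ic_i$. In case (a), the condition $N\le r$ always holds. Hence $q=\prod_i(1-c_i)$, which is largest for uniform $\nu_i$.

\medskip

\noindent In general, $q\le e^{-C}$. The function $h(x)=\int_0^2e^{-sx}ds=(1-e^{-2x})/x$ is convex and strictly decreasing, and $h(x)\ge 2-2x$. Put $v_a=\sum_i\nu_i(a)$, so that $\sum_av_a=p$ and $\sum_av_a^2\le pC$. By Jensen's inequality,
\begin{equation}\label{mean}
E(N)\ge\sum_a(1-e^{-2v_a})=\sum_av_a\,h(v_a)\ge p\,h(C).
\end{equation}
For (b), we may assume $q>0$. By \eqref{mean},
$$(2p-r)\,q\le E(2p-N)\le 2pC\le 2p\log(1/q)\le 2p\,(1-q)/q.$$
Thus $1-q\ge q^2(2p-r)/(2p)$. If $q\ge 2/3$, this gives $1-q\ge(2p-r)/(6p)$. If $q<2/3$, the same bound is trivial.

\medskip

\noindent For (c), note that $h(x)=\alpha$. Changing one draw changes $N$ by at most 1, so $\operatorname{var}(N)\le p$ by the Efron--Stein inequality. Fix $0<x'<x<x''$. If $C\ge x'$, then $q\le e^{-x'}$. If $C<x'$, then $E(N)\ge p\,h(x')$ with $h(x')>\alpha$, and Chebyshev's inequality gives $q=O(1/p)$ uniformly. Hence $\limsup\Lambda_p(k,r)\le e^{-x'}$. Now take all $\nu_i$ uniform on $\lfloor p/x''\rfloor$ points. Then $P(a_i\ne b_i\text{ for all }i)\to e^{-x''}$ and $E(N)/p\to h(x'')<\alpha$, so $P(N>r)\to 0$. Hence $\liminf\Lambda_p(k,r)\ge e^{-x''}$. Let $x'$ and $x''$ tend to $x$.

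\medskip

\noindent For (d), taking all $\nu_i$ uniform on $[r]$ gives $\Lambda_p(k,r)\ge(1-1/r)^p$. Let $r=2$ and $y_a=\sqrt{\nu_1(a)\nu_2(a)}$, so that $\sum_ay_a\le 1$. Since $2\nu_i(a)\nu_i(b)\le 1/2$ for $a\ne b$,
$$q=\sum_{a<b}\,\prod_i2\nu_i(a)\nu_i(b)\le 2^{4-p}\sum_{a<b}y_a^2y_b^2.$$
If at least three of the $y_a$ are positive, merge the two smallest positive ones, say $y$ and $z$. The last sum changes by $2yz\Sigma-y^2z^2\ge 0$, where $\Sigma\ge yz$ is the sum of the other squares. With at most two positive terms, the sum is at most $1/16$. Hence $q\le 2^{-p}$.

\medskip

\noindent Finally, let $r=3$ and $U_i=\{a_1,b_1,\ldots,a_i,b_i\}$. On $G$, at most one $j\in\{2,\ldots,p\}$ has $U_j\ne U_{j-1}$. At every other step $i\ge 2$, the draws $a_i$ and $b_i$ are distinct elements of $U_{i-1}$, and $\abs{U_{i-1}}\le 3$. Given the past, this has probability at most $2/3$. A union bound over $j$ yields $q\le(p-1)(2/3)^{p-2}$.
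\end{proof}

\noindent To prove Theorem \ref{three}, we sample with replacement from the array just constructed. For $r=3$, repeated draws spoil swap invariance. The next lemma allows us to repair it.

\begin{lem}\label{repair}
Let $\Omega=\{1,2\}^p$, and let $\tau$ be a finite measure on $\Omega^3$ which is invariant under permutations of the three factors. There are finitely many probability measures $\pi_j$ on $\Omega$ and constants $\rho_j\ge 0$ such that $\tau+\sum_j\rho_j\,\pi_j^{\otimes3}$ is swap invariant.
\end{lem}

\begin{proof}
In the space of symmetric real functions on $\Omega^3$, let $K$ be the convex cone generated by the $\pi^{\otimes3}$, with $\pi$ a probability measure on $\Omega$. For $\theta\in(0,1)^p$, let $\mu_\theta$ be the product measure under which the $i$-th coordinate equals 1 with probability $\theta_i$. The measure $\Gamma=\int\mu_\theta^{\otimes3}\,d\theta$ is swap invariant. It suffices to show that $\Gamma$ is an interior point of $K$, because then $n\Gamma-\tau\in K$ for large $n$.

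\medskip

\noindent Otherwise, there is a nonzero linear functional which is nonnegative on $K$ and nonpositive at $\Gamma$. Regard it as a symmetric trilinear form $A$ on $\mathbb{R}^\Omega$. Then $A(v,v,v)\ge 0$ for all $v\ge 0$ and, by continuity, $A(\mu_\theta,\mu_\theta,\mu_\theta)=0$ for all $\theta$. Each $\mu_\theta$ is strictly positive, so it is a local minimum of $v\mapsto A(v,v,v)$. Hence $A(\mu_\theta,\mu_\theta,\cdot)=0$, and the bilinear form $A(\mu_\theta,\cdot,\cdot)$ is positive semidefinite.

\medskip

\noindent The first of these facts, applied at $\theta'$, gives $A(\mu_\theta,\mu_{\theta'},\mu_{\theta'})=0$. By the second, $\mu_{\theta'}$ lies in the kernel of $A(\mu_\theta,\cdot,\cdot)$. The measures $\mu_\theta$ span $\mathbb{R}^\Omega$, since every point mass is a limit of them. Therefore $A=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
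Clearly $\delta_p(k,r)$ is nonincreasing in $k$ and $\delta_p(\infty,r)\le\delta_p(k,r)$. Fix a finite $k\ge r$, take $V$ and $R$ as in \eqref{goal}, and let $M$ be the empirical measure of $V^1,\ldots,V^k$. Then
$$E(M^{\otimes2})=(1-1/k)\,\law(V^1,V^2)+(1/k)\,\law(V^1,V^1).$$
This measure is swap invariant and gives $R$ mass at least $1-1/k$. Hence, if $r=2$, the sequence directed by $M$ shows that $\delta_p(\infty,2)\ge 1-1/k-\Lambda_p(k,2)$. Letting $k\to\infty$ settles this case.

\medskip

\noindent Let $r=3$. Denote by $\mathbf{1}$ and $\mathbf{2}$ the two constant points of $\Omega$, and let $\tau$ give unit mass to each of $(\mathbf{1},\mathbf{1},\mathbf{2})$, $(\mathbf{1},\mathbf{2},\mathbf{1})$ and $(\mathbf{2},\mathbf{1},\mathbf{1})$. Define the random map $\psi(x)=(V_1^{x_1},\ldots,V_p^{x_p})$ on $\Omega$. We write $\psi_*$ for image measures, with $\psi$ acting on each factor of $\Omega^3$. Since $\psi$ acts coordinatewise, $\psi_*$ preserves swap invariance. With $\beta=(k-1)/k^2$,
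$$E(M^{\otimes3})=(k-2)\beta\,\law(V^1,V^2,V^3)+k^{-2}\law(V^1,V^1,V^1)+\beta\,E(\psi_*\tau).$$
The first two terms are swap invariant. Take $\pi_j$ and $\rho_j$ from Lemma \ref{repair}, and note that $\rho=\sum_j\rho_j$ depends on $p$ only. By a random choice independent of $V$, let
$$M'=M\text{ with probability }\frac{1}{1+\beta\rho},\qquad M'=\psi_*\pi_j\text{ with probability }\frac{\beta\rho_j}{1+\beta\rho}.$$
The measure $(1+\beta\rho)\,E(M'^{\otimes3})$ is given by the formula for $E(M^{\otimes3})$ with $\tau$ replaced by $\tau+\sum_j\rho_j\pi_j^{\otimes3}$. So it is swap invariant, and $M'$ directs an $(\infty,3)$-array. By \eqref{goal},
$$\delta_p(\infty,3)\ge E\bigl\{M'^{\otimes2}(R)\bigr\}-\Lambda_p(k,3)\ge\frac{1-1/k}{1+\rho/k}-\Lambda_p(k,3).$$
Letting $k\to\infty$ completes the proof.
\end{proof}

\end{document}
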